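# Dimension-free linear convergence of proximal ADMM for BPDN with incoherent tight frames and random sparse signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Proximal ADMM converges linearly on the basis pursuit denoising (BPDN) problem under an error bound, but the constant of that bound may deteriorate as the dimension $n$ grows. We prove a dimension-free rate for deterministic sensing matrices and signals with a linear number of nonzero entries. The matrix has orthonormal rows, squared column norms bounded away from $0$ and $1$, and inner products between distinct columns at most $n^{-\nu}$ in modulus for some $\nu>0$. The signal is Bernoulli–Gaussian with a small fixed density $\varepsilon$, the noise is Gaussian of level $\sigma\ge0$, and the regularization parameter is at least $\max\{\varepsilon^{1/5},C_0\sigma\sqrt{\ln(1/\varepsilon)}\}$. For large $n$, with high probability, the method started at zero converges to the exact minimizer at a linear rate independent of $n$, from the first iteration on. We also obtain a global error bound and a recovery estimate without factors of $\ln n$. No restricted isometry property is needed. The main tool is a random paving theorem for dependent coordinate weights that are Lipschitz functions of a Gaussian vector.

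**Keywords:** proximal ADMM; dimension-free linear convergence; global error bound; random paving; BPDN problem

**Mathematics Subject Classification:** 90C25, 60B20, 94A12

## 1. Introduction

In compressive sensing (CS), a sparse signal $\bar x\in\mathbb R^n$ is to be estimated from a noisy observation $b$ of $A\bar x$, where $A\in\mathbb R^{m\times n}$ and $m<n$. The standard decoder is the basis pursuit denoising (BPDN) problem

$$\min_{x\in\mathbb R^n} f(x):=\tfrac12\|Ax-b\|^2+\mu\|x\|_1,\qquad \mu>0. \tag{1.1}$$

The alternating direction method of multipliers (ADMM) is widely used for (1.1), see Yang and Zhang [2]. Xue et al. [1] propose a relaxed proximal ADMM whose purpose is to retain speed and accuracy in large dimension. They test it on matrices with orthonormal rows and random signals with Gaussian nonzero entries, letting $m$ and the sparsity grow in proportion to $n$. Their linear rate rests on an assumed error bound, and they ask for a global error bound from which a fast rate could be derived. Boley [3] and Liang et al. [4] give local linear rates for ADMM. For proximal gradient methods, Bello-Cruz et al. [5] and Chaudhry et al. [6] give rates in terms of global or restricted Hoffman constants. Such constants depend on the instance.

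Control of the dimension has mostly come from randomness in $A$. Agarwal et al. [7] and Xiao and Zhang [8] use restricted eigenvalue conditions that hold uniformly over sparse vectors. Bayati and Montanari [9] prove for Gaussian matrices that the nearly active columns are well conditioned, a property that we also use. Tan et al. [10] use local growth estimates for rotationally invariant designs. Large problems, however, call for structured matrices with fast multiplication. For subsampled Fourier matrices the known restricted isometry bounds lose logarithmic factors [11], and for a union of two bases restricted isometry can fail at sparsity of order $\sqrt n$.

For a fixed incoherent matrix one can randomize the signal instead. Tropp [12] and Candès and Plan [13] reach sparsity of order $m/\ln n$ for tight frames in this way. In [13], $\mu$ has order $\sigma\sqrt{\ln n}$, which can keep all false coordinates out of the solution. Dudeja et al. [14] allow proportional dimensions and nearly deterministic matrices, and determine the limiting estimation error for strongly convex penalties. Bourgain and Tzafriri [15] and Tropp [16] prove a random paving theorem, which shows that a small constant fraction of *independently* chosen columns is well conditioned. The columns selected by an algorithm are not independent. They depend on $A$ and on the whole signal, and they may include false coordinates.

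In this paper we prove a paving theorem that allows such dependence, and apply it along the trajectory of the method of [1]. We assume that $A$ is an incoherent tight frame with $m$ proportional to $n$, that the signal is Bernoulli–Gaussian with small fixed density $\varepsilon$, and that $\mu$ exceeds both $\varepsilon^{1/5}$ and a multiple of $\sigma\sqrt{\ln(1/\varepsilon)}$, where $\sigma$ is the level of the Gaussian noise. With high probability, the method started at zero then has a linear rate independent of $n$. To our knowledge, this is the first dimension-free linear rate for (1.1) with a deterministic matrix at linear sparsity. With a fast transform, each correct digit of the minimizer costs $O(n\ln n)$ operations.

Section 2 reformulates (1.1) and proves the paving theorem. Section 3 states the algorithm and proves the rate, the error bound and the recovery estimate. Section 4 gives examples, Section 5 discusses the restrictions, and Section 6 concludes.

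Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|w\|_M^2=w^\top Mw$. We write $(x;y)$ for a stacked vector, $x\circ y$ for the entrywise product, $e_j$ for a coordinate vector, and $x_U$ for the restriction of $x$ to $U$. The number $\|B\|_{(s)}$ is the maximum of $\|Bx\|$ over unit vectors with at most $s$ nonzero entries. The Jacobian of a Lipschitz map $u$, defined almost everywhere, is $\mathrm Ju$.

## 2. Equivalent reformulation of BPDN problem and preliminaries

### 2.1. Equivalent reformulation

Problem (1.1) amounts to minimizing $\frac12\|Ax_1-b\|^2+\mu\|x_2\|_1$ subject to $x_1=x_2$. Its primal-dual solutions are the vectors $w^*=(x^*;x^*;\lambda^*)$ with

$$\lambda^*=A^\top(Ax^*-b),\qquad -\lambda^*\in\mu\,\partial\|x^*\|_1. \tag{2.1}$$

Expanding the square gives, for every $x$,

$$f(x)-f(x^*)=\tfrac12\|A(x-x^*)\|^2+\sum_j\big(\mu|x_j|+\lambda_j^*x_j\big), \tag{2.2}$$

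and every term on the right is nonnegative.

### 2.2. Preliminaries

Let $g,g^\circ$ be independent standard Gaussian vectors in $\mathbb R^d$, and put $g_t=tg+\sqrt{1-t^2}\,g^\circ$ for $0\le t\le1$. We use three standard facts about Lipschitz functions $h,h_1,h_2$, see [18, 19].

**(G1)** $\mathbb E[h_1(g_t)h_2(g)]=\mathbb Eh_1\,\mathbb Eh_2+\int_0^t\mathbb E\langle\nabla h_1(g_s),\nabla h_2(g)\rangle\,ds$.

**(G2)** If $\mathbb P(g\in H)\ge\frac12$, then $\mathbb P(\operatorname{dist}(g,H)\ge r)\le e^{-r^2/2}$. If $h$ is $1$-Lipschitz, then $\mathbb P(h\ge\mathbb Eh+r)\le e^{-r^2/2}$.

**(G3)** $(\mathbb E|h-\mathbb Eh|^r)^{1/r}\le\frac\pi2\sqrt r\,(\mathbb E\|\nabla h\|^r)^{1/r}$ for $r\ge1$.

The Bernoulli–Gaussian law of density $\varepsilon$ is that of a variable which is zero with probability $1-\varepsilon$ and standard normal otherwise.

**Lemma 2.1.** *Let $0<\varepsilon\le\frac14$, let $Z$ be standard normal, and define $t_\varepsilon$ by $\mathbb P(|Z|>t_\varepsilon)=\varepsilon$. Put $\kappa=5\sqrt{\ln(1/\varepsilon)}$. There is an odd $\kappa$-Lipschitz function $\varphi$, vanishing on $[-t_\varepsilon,t_\varepsilon]$, such that $\varphi(Z)$ is Bernoulli–Gaussian of density $\varepsilon$. Moreover, $1\le t_\varepsilon\le\kappa$ and $\mathbb P(|Z|>t_\varepsilon-\frac1{4t_\varepsilon})\le2\varepsilon$.*

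*Proof.* Let $\Psi(x)=\mathbb P(Z>x)$ and $H=-\Psi'/\Psi$. For $x,a\ge0$ we have $\max\{x,\frac34\}\le H(x)\le x+1$ and $\Psi(x+a)\le e^{-a^2/2}\Psi(x)$.

For $s\ge t_\varepsilon$, define $\varphi(s)$ by $\varepsilon\Psi(\varphi(s))=\Psi(s)$. This gives the required law. Since $s\le\varphi(s)+\sqrt{2\ln(1/\varepsilon)}$, we get $t_\varepsilon\le\kappa$ and $\varphi'(s)=H(s)/H(\varphi(s))\le\kappa$. Finally, $t_\varepsilon\ge1$ because $\varepsilon\le\frac14$, and the last probability is at most $\varepsilon\exp(\frac{t_\varepsilon+1}{4t_\varepsilon})\le2\varepsilon$. □

### 2.3. Random paving with dependent weights

**Theorem 2.1.** *Fix $\nu>0$, $L\ge1$ and $p\in(0,1)$, and let $n\ge n_0(\nu,L,p)$. Let $K\in\mathbb R^{n\times n}$ be symmetric with $\|K\|\le1$ and $|K_{ij}|\le n^{-\nu}$ for all $i,j$. Let $u:\mathbb R^d\to[0,\infty)^n$, with $d$ arbitrary, be $(\ln n)^3$-Lipschitz and satisfy*

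$$\mathbb P(\|\mathrm Ju(g)\|>L)\le e^{-\frac12\ln^2n},\qquad \mathbb E\,e^{-2u_j(g)}\le p\quad(1\le j\le n).$$

*Put $D=\operatorname{diag}(e^{-u_j(g)})$. Then, with probability at least $1-2e^{-\ln^2n}$,*

$$\|DKD\|\le550\,L\,p^{1/4},\qquad \max_j\|DKe_j\|\le5\sqrt p. \tag{2.3}$$

In particular, (2.3) bounds the principal submatrix of $K$ on $\{j:u_j(g)=0\}$. We first control about $\ln\ln n$ powers of $DKD$ on sparse vectors. This is then enough to remove the logarithmic loss from a trace estimate. Gaussian interpolation of trace moments is a familiar device in matrix concentration, see for example [17].

Put

$$F=DKD,\qquad B_a=F^{a-1}DK=D(KD^2)^{a-1}K\quad(a\ge1).$$

These matrices have norm at most one. Define

$$\ell=\lceil\ln n\rceil,\quad a_0=\lceil\log_2\ell\rceil+2,\quad N=\lceil e^{\sqrt{\ln n}}\rceil,\quad s_a=N^{a_0-a},$$

$$\theta=3000L^2\sqrt p,\qquad r_a=\frac{5\sqrt p\,\theta^{a-1}}{a^2},\qquad c_a=\sum_{i=1}^{a-1}r_ir_{a-i}.$$

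Since $\sum_{i=1}^{a-1}i^{-2}(a-i)^{-2}\le14a^{-2}$, we have

$$40L^2c_a\le\tfrac{14}{15}r_a. \tag{2.4}$$

We write $o_*$ for a quantity that tends to zero faster than every power of $1/\ln n$, with a bound depending only on $\nu,L,p$. Note that $s_0=n^{o(1)}$ and that $o_*/r_a\to0$ uniformly for $a\le a_0$.

Let $\Gamma=\mathrm Ju(g_t)\,\mathrm Ju(g)^\top$. For each $t$, its norm is at most $\ln^6n$ almost surely, and at most $L^2$ outside an event of probability $2e^{-\frac12\ln^2n}$.

**Lemma 2.2.** *In the setting of Theorem 2.1, let $G_a$ be the event that $\|B_i\|_{(s_i)}\le r_i$ for $1\le i\le a$. Then $\mathbb P(G_a^c)\le a\,e^{-\ln^2n}$ for $0\le a\le a_0$.*

*Proof.* We use induction, the case $a=0$ being empty. Fix a unit vector $x$ with at most $s_a$ nonzero entries, and put $z_i=(KD^2)^{i-1}Kx$. Thus $B_ix=Dz_i$, and $z_i=B_1^\top B_{i-1}x$ for $i\ge2$.

*Step 1: the second moment.* For $a=1$ we have $\mathbb E\|B_1x\|^2\le p$. For $a\ge2$, let $m(t)=\mathbb E\|D(g_t)z_a(g)\|^2$. By independence and the induction hypothesis, $m(0)\le p\,r_{a-1}^2+o_*$. Differentiating each factor $D^2$ gives

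$$\frac{\partial z_a}{\partial u_l}=-2\sum_{i=1}^{a-1}B_i^\top e_l\,(B_{a-i}x)_l.$$

Hence, by (G1), with $y=D(g_t)^2z_a(g)$,

$$m'(t)=8\sum_{i=1}^{a-1}\mathbb E\sum_{j,l}y_j\,(B_i^\top)_{jl}\,\Gamma_{jl}\,(B_{a-i}x)_l .$$

By the Cauchy–Schwarz inequality, the modulus of the inner sum is at most

$$\Big(\sum_jy_j^2\|B_ie_j\|^2\Big)^{1/2}\Big(\sum_l\|\Gamma e_l\|^2(B_{a-i}x)_l^2\Big)^{1/2}.$$

On $G_{a-1}\cap\{\|\Gamma\|\le L^2\}$ this is at most $L^2r_ir_{a-i}\|y\|$. Also $\mathbb E\|y\|\le\sqrt{m(t)}$. So $S^2=\max_tm(t)$ satisfies $S^2\le p\,r_{a-1}^2+8L^2c_aS+o_*$. Since $\sqrt p\,r_{a-1}\le c_a$, we obtain

$$(\mathbb E\|B_ax\|^2)^{1/2}\le S_a,\qquad S_1=\sqrt p,\quad S_a=9L^2c_a+o_*\ \ (a\ge2).$$

*Step 2: comparison of nearby points.* Let $g,g'\in G_{a-1}$ satisfy $\|g-g'\|\le2\sqrt{s_a}\ln n$, and mark quantities evaluated at $g'$ by a prime. Telescoping gives

$$(B_a-B_a')x=(D-D')z_a'+\sum_{i=1}^{a-1}B_i(D^2-D'^2)z_{a-i}'. \tag{2.5}$$

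Let $J$ index the $s_{a-1}=Ns_a$ diagonal entries of $D-D'$ of largest modulus. The remaining entries have modulus at most $2\ln^4n/\sqrt N$, so they contribute $o_*$ to (2.5).

On $J$, the entries of $D-D'$ and $D^2-D'^2$ have modulus at most one. Moreover,

$$\|(z_1')_J\|\le n^{-\nu}s_0=o_*,\qquad \|(z_i')_J\|\le\|B_1'\|_{(|J|)}\|B_{i-1}'x\|\le r_1r_{i-1}\le c_i\le r_i\quad(2\le i\le a).$$

For $i<a$ we also have $\|B_i\|_{(|J|)}\le r_i$. Therefore

$$\|(B_a-B_a')x\|\le2c_a+o_*. \tag{2.6}$$

*Step 3: a union bound.* By Step 1 and Markov's inequality, $G_{a-1}\cap\{\|B_ax\|\le2S_a\}$ has probability at least $\frac12$. By (G2) and (2.6),

$$\|B_ax\|\le2S_a+2c_a+o_*$$

on $G_{a-1}$, except on an event of probability $e^{-2s_a\ln^2n}$.

Take a $\frac12$-net of the unit sphere of each coordinate subspace of dimension $s_a$, using at most $(5n)^{s_a}$ points in total. On $G_{a-1}$, except with probability $e^{-\ln^2n}$, we get $\|B_a\|_{(s_a)}\le4S_a+4c_a+o_*$. For $a=1$ this is $4\sqrt p+o_*\le r_1$. For $a\ge2$ it is at most $40L^2c_a+o_*\le r_a$, by (2.4). □

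*Proof of Theorem 2.1.* The second inequality of (2.3) holds on $G_1$. Put $\omega=121L^2\sqrt p$. The first inequality is trivial unless $2500\omega<1$, which we assume. Then $(2\theta)^2\le\omega$.

Write $\operatorname{tr}F^{2\ell}=\sum_jD_{jj}^2h_j$, where $h_j=((KD^2)^{2\ell-1}K)_{jj}=\|B_\ell e_j\|^2$. Then $\sum_jh_j\le\operatorname{tr}F^{2\ell-2}$. Applying (G1) to each product $D_{jj}^2h_j$ gives

$$\mathbb E\operatorname{tr}F^{2\ell}\le p\,\mathbb E\operatorname{tr}F^{2\ell-2}+4\int_0^1\mathbb E|X_t|\,dt, \tag{2.7}$$

where, with $\tilde\Gamma=D(g_t)^2\Gamma$,

$$X_t=\sum_{\alpha=0}^{2\ell-2}\sum_{j,l}\tilde\Gamma_{jl}\,(KDF^\alpha)_{jl}\,(KDF^{2\ell-2-\alpha})_{jl}.$$

Let $\phi_i$ be orthonormal eigenvectors of $F$ with eigenvalues $\lambda_i$, and put $\chi_i=KD\phi_i$. Then

$$X_t=\sum_{i,k}\sum_{\alpha=0}^{2\ell-2}\lambda_i^\alpha\lambda_k^{2\ell-2-\alpha}Z_{ik},\qquad Z_{ik}=Z_{ki}=\langle\chi_i\circ\chi_k,\ \tilde\Gamma(\phi_i\circ\phi_k)\rangle.$$

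Work on $G_{a_0}\cap\{\|\Gamma\|\le L^2\}$, and let $0\le a<a_0$. We have $\sum_i\lambda_i^{2a}\chi_i(j)^2=\|B_{a+1}e_j\|^2\le r_{a+1}^2$ for each $j$. Also $\|\chi_k\|\le1$ and $\sum_i\|\phi_i\circ\phi_k\|^2=1$. The Cauchy–Schwarz inequality therefore gives, for each $k$,

$$\sum_i|\lambda_i|^a|Z_{ik}|\le L^2r_{a+1}\le5L^2\sqrt p\,\theta^a. \tag{2.8}$$

By symmetry, at the cost of a factor two, we may restrict the sum of absolute values to pairs with $|\lambda_i|\le|\lambda_k|$. For these pairs, replacing $\alpha$ by $a(\alpha)=\min\{\alpha,a_0-1\}$ does not decrease $|\lambda_i|^\alpha|\lambda_k|^{2\ell-2-\alpha}$. Since $\sum_\alpha2^{-a(\alpha)}\le3$, (2.8) yields

$$|X_t|\le10L^2\sqrt p\sum_k\sum_\alpha|\lambda_k|^{2\ell-2-a(\alpha)}\theta^{a(\alpha)}\le30L^2\sqrt p\sum_k\max\{|\lambda_k|,2\theta\}^{2\ell-2}.$$

The excluded event has probability smaller than every power of $1/n$, and $|X_t|$ is bounded by a polynomial in $n$. Its contribution to (2.7) is thus at most $n\omega^\ell$ for large $n$. Consequently,

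$$\mathbb E\operatorname{tr}F^{2\ell}\le\omega\,\mathbb E\operatorname{tr}F^{2\ell-2}+2n\omega^\ell.$$

Using $\omega\lambda^{2\ell-2}\le\frac12\lambda^{2\ell}+\omega(2\omega)^{\ell-1}$, we obtain $\mathbb E\operatorname{tr}F^{2\ell}\le3n(2\omega)^\ell$. Hence $\mathbb P(\|F\|^2>2e^2\omega)\le3/n$, and the set $H=G_1\cap\{\|F\|\le43Lp^{1/4}\}$ has probability at least $\frac12$.

It remains to improve this probability. By (G2) and Lemma 2.2, with probability at least $1-2e^{-\ln^2n}$ the point $g$ lies in $G_1$ and within distance $2\ln n$ of some $g'\in H$. Write

$$F-F'=(D-D')KD+D'K(D-D'),$$

and separate the $s_1$ largest entries of $D-D'$ as in Step 2. This gives $\|F-F'\|\le2r_1+o_*$, which proves (2.3). □

## 3. Algorithm and convergence

We study the linearized form of the method of [1], started at zero. Here $\operatorname{shrink}_c(y)_j=\operatorname{sign}(y_j)(|y_j|-c)_+$.

**Algorithm 3.1.**

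**Step 0.** Fix $\beta>0$, $\tau>1$, $\gamma>0$, $c_0\ge0$ and $0<\rho<\eta:=\min\{\gamma,1/\gamma\}$. Let $w^0=0$ and $k=0$.

**Step 1.** From $w^k=(x_1;x_2;\lambda)$, compute $\hat w^k=(\hat x_1;\hat x_2;\hat\lambda)$ by

$$\begin{cases}\hat x_1=\frac1{\beta+\tau}\big(\lambda+\tau x_1+\beta x_2-A^\top(Ax_1-b)\big),\\ \hat x_2=\operatorname{shrink}_{\mu/\beta}(y),\quad y=\hat x_1-\lambda/\beta,\\ \hat\lambda=\lambda-\gamma\beta(\hat x_1-\hat x_2).\end{cases} \tag{3.1}$$

**Step 2.** Let $w^{k+1}=\rho\hat w^k+(1-\rho)\psi_k(w^k)$, where $\psi_k$ sets entries of modulus at most $c_0/(n2^k)$ to zero. Increase $k$ and return to Step 1.

**Assumption 3.1.** *For fixed $\delta\in(0,\frac12]$ and $\nu>0$, the matrix $A$, with columns $a_j$, satisfies*

$$AA^\top=I,\qquad \delta\le\|a_j\|^2\le1-\delta,\qquad |a_i^\top a_j|\le n^{-\nu}\quad(i\ne j).$$

Thus $Q=A^\top A$ is an orthogonal projector. Its off-diagonal part $K$ is a difference of two positive semi-definite contractions, so it satisfies the hypotheses of Theorem 2.1. Put

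$$R=\tau I-Q,\qquad M=\operatorname{diag}\big(R,\ \beta I,\ (\beta\gamma)^{-1}I\big).$$

In this section, $C$ and $c$ are positive constants depending only on $\delta,\beta,\tau,\gamma,\rho$. The norms $\|\cdot\|_M$ and $\|\cdot\|$ are equivalent up to such constants. We call a set $U$ *regular* if $\|Ax\|^2\ge\frac\delta2\|x\|^2$ for all $x$ supported on $U$. Every singleton is regular, and so is every $U$ with $\|K_{UU}\|\le\delta/2$.

Let $T_b(w)=(1-\rho)w+\rho\hat w$ be one step with $c_0=0$. Its fixed points are exactly the solutions of (2.1). To compare two steps, take a diagonal matrix $\Theta$ with entries in $[0,1]$, and define the linear map $\mathcal L_\Theta(w,h)=(1-\rho)w+\rho\hat w$ by

$$\hat x_1=\frac{\lambda+Rx_1+\beta x_2+h}{\beta+\tau},\quad y=\hat x_1-\frac\lambda\beta,\quad \hat x_2=\Theta y,\quad \hat\lambda=\lambda-\gamma\beta(\hat x_1-\hat x_2). \tag{3.2}$$

Taking for $\Theta$ the secant slopes of the shrinkage, we have

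$$T_b(w)-T_{b'}(w')=\mathcal L_\Theta\big(w-w',\,A^\top(b-b')\big), \tag{3.3}$$

with $\Theta_{jj}=0$ whenever both arguments of the $j$th shrinkage lie in $[-\mu/\beta,\mu/\beta]$.

The next lemma follows the computation in [1, Lemmas 3.3 and 3.4], but keeps the curvature term.

**Lemma 3.1.** *Under Assumption 3.1, $\|\mathcal L_\Theta(w,h)\|_M\le\|w\|_M+C\|h\|$. There is $q\in[\frac34,1)$, depending only on $\delta,\beta,\tau,\gamma,\rho$, such that*

$$\|\mathcal L_\Theta(w,h)\|_M\le q\|w\|_M+C\|h\|$$

*whenever the diagonal of $\Theta$ is supported on a regular set.*

*Proof.* By linearity we may take $h=0$. Put $d=\hat x_1-\hat x_2$ and $d'=x_2-\hat x_2$. From (3.2),

$$\lambda=Q\hat x_1+\beta(d-d')+R(\hat x_1-x_1),\qquad (\beta d-\lambda)^\top\hat x_2=\beta(y-\Theta y)^\top\Theta y\ge0. \tag{3.4}$$

Substitution gives

$$\hat w^\top M(w-\hat w)\ge\|A\hat x_1\|^2+\beta(1-\gamma)\|d\|^2-\beta d^\top d'.$$

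Also $\|w-\hat w\|_M^2\ge\beta\|d'\|^2+\gamma\beta\|d\|^2$. Therefore

$$\begin{aligned}\|w\|_M^2-\|\mathcal L_\Theta(w,0)\|_M^2&=2\rho\,\hat w^\top M(w-\hat w)+\rho(2-\rho)\|w-\hat w\|_M^2\\&\ge2\rho\|A\hat x_1\|^2+\rho(\eta-\rho)\|w-\hat w\|_M^2\\&\quad+\rho\beta\big[(2-\eta)\|d'\|^2+(2-\eta\gamma)\|d\|^2-2d^\top d'\big].\end{aligned}$$

The bracket is nonnegative because $\eta\le1$ and $\eta\gamma\le1$. This proves the first assertion.

If $\hat x_2$ is supported on a regular set, then $\|\hat x_2\|\le C(\|A\hat x_1\|+\|d\|)$. Together with $\hat x_1=\hat x_2+d$ and the first identity in (3.4), this gives $\|w\|_M\le C(\|A\hat x_1\|+\|w-\hat w\|_M)$. The decrease above is then at least $c\|w\|_M^2$. □

We now specify the data.

**Assumption 3.2.** *The observation is $b=A\bar x+\sigma\zeta$, where $\sigma\ge0$, the entries of $\bar x$ are independent Bernoulli–Gaussian variables of density $\varepsilon$, and $\zeta$ is an independent standard Gaussian vector. Moreover,*

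$$0<\varepsilon\le\varepsilon_0,\qquad \mu\ge\max\big\{\varepsilon^{1/5},\ C_0\sigma\sqrt{\ln(1/\varepsilon)}\big\}. \tag{3.5}$$

The constants $\varepsilon_0\le\frac14$ and $C_0\ge2$ depend only on $\delta,\beta,\tau,\gamma,\rho$, and are chosen in the next proof. "Large $n$" means larger than a number depending on these five parameters and on $\nu,\varepsilon,c_0$.

By Lemma 2.1, we may write $\bar x_j=\varphi(\xi_j)$ with $g=(\xi;\zeta)$ standard Gaussian. Let $\tilde w^k=T_b^k(0)$, and let $y^k$ be the vector $y$ in (3.1) at $\tilde w^k$. Put $v^k=\beta y^k/\mu$ and $v^{-1}=0$. These are odd functions of $g$. For $-1\le k\le k_*:=\lceil\ln^2n\rceil$, define

$$u_j^k=2\ln(1/\varepsilon)\,\min\big\{(\tfrac12-|v_j^k|)_+,\ t_\varepsilon(t_\varepsilon-|\xi_j|)_+\big\},$$

$$U_k=\{j:u_j^k=0\}=\{j:|v_j^k|\ge\tfrac12\}\cup\{j:|\xi_j|\ge t_\varepsilon\}.$$

Thus $U_k$ contains the support of $\bar x$ and every coordinate that reaches half the shrinkage threshold at step $k$.

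**Lemma 3.2.** *Let Assumptions 3.1 and 3.2 hold, and let $n$ be large. Each $u^k$ is $(\ln n)^3$-Lipschitz, and $\mathbb Ee^{-2u_j^k}\le4\varepsilon$ for all $j$. With probability at least $1-2(k_*+2)^2e^{-\ln^2n}$, all the sets $U_k\cup U_{k'}$, $-1\le k,k'\le k_*$, are regular.*

*Proof.* Put $p=8\varepsilon$. Let $E_k$ be the event that $U_k$ is regular and $\|(Ke_j)_{U_k}\|\le5\sqrt p$ for all $j$. We prove by induction that $\mathbb P(E_k^c)\le2e^{-\ln^2n}$. Let $\Omega_k=\bigcap_{-1\le i<k}E_i$, with $\Omega_{-1}$ the whole space. By the induction hypothesis, $\mathbb P(\Omega_k^c)\le e^{-\frac12\ln^2n}$.

*Step 1: the Jacobian.* Write $\Delta$ for the difference between values at $g$ and $g'$. Then

$$h:=A^\top\Delta b=Q\Delta\bar x+\sigma A^\top\Delta\zeta,\qquad \|h\|\le(\kappa+\sigma)\|\Delta g\|.$$

By (3.3), $\Delta\tilde w^{i+1}=\mathcal L_{\Theta_i}(\Delta\tilde w^i,h)$. The first part of Lemma 3.1 gives $\|\Delta y^i\|\le C(i+1)\|h\|$ for all $g,g'$.

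If $g\in\Omega_k$ and $g'$ is sufficiently close to $g$, then $\Theta_i$ is supported on the regular set $U_i(g)$ for $0\le i<k$. The second part of Lemma 3.1 then gives

$$\|\Delta y^i\|\le C(\kappa+\sigma)\|\Delta g\|\qquad(0\le i\le k). \tag{3.6}$$

In view of (3.5), there is a number $L=C\varepsilon^{-1/5}\ln^{3/2}(1/\varepsilon)\ge1$ with the following properties. The maps $u^k$ and $v^k$ are $(k+2)L/2$-Lipschitz, and $\|\mathrm Ju^k\|\le L/2$ almost everywhere on $\Omega_k$. Note that $(k_*+2)L\le\ln^3n$ for large $n$.

*Step 2: the gradient of one coordinate.* Let $k\ge0$ and fix $j$. Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{e_j,Qe_j\}$, acting blockwise on $\mathbb R^{3n}$. Since $Q^2=Q$, it commutes with $Q$. It also commutes with $e_je_j^\top$.

The vectors $e_j$ and $Ke_j$ form an orthogonal basis of this span, and $\|Ke_j\|^2=Q_{jj}(1-Q_{jj})\ge\delta/2$. Hence, on $E_i$,

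$$\|\Pi z\|\le C\sqrt\varepsilon\,\|z\|\qquad\text{for all }z\text{ supported on }U_i\setminus\{j\}. \tag{3.7}$$

Let $g\in\Omega_k$ satisfy $|\xi_j|<t_\varepsilon$, and let $g'$ be close to $g$. Then $\Delta\bar x$ is supported on $U_{-1}\setminus\{j\}$, so $\|\Pi h\|\le C(\sigma+\kappa\sqrt\varepsilon)\|\Delta g\|$.

For $0\le i<k$, put $\Theta_i^j=(\Theta_i)_{jj}e_je_j^\top$ and $z^i=(\Theta_i-\Theta_i^j)\Delta y^i$. The commutation relations give

$$\Pi\Delta\tilde w^{i+1}=\mathcal L_{\Theta_i^j}(\Pi\Delta\tilde w^i,\Pi h)+\rho\,(0;\ \Pi z^i;\ \gamma\beta\,\Pi z^i).$$

The singleton $\{j\}$ is regular. By Lemma 3.1, (3.6) and (3.7),

$$\|\Pi\Delta\tilde w^{i+1}\|_M\le q\|\Pi\Delta\tilde w^i\|_M+C(\sigma+\kappa\sqrt\varepsilon)\|\Delta g\|.$$

Sum this recursion and use $|\Delta y_j^k|\le C(\|\Pi\Delta\tilde w^k\|+\|\Pi h\|)$. With $r=\lceil\ln(1/\varepsilon)\rceil$, we get

$$\|\nabla v_j^k\|\le\frac{C(\sigma+\kappa\sqrt\varepsilon)}\mu\le\frac1{20\sqrt r}\qquad\text{a.e. on }\Omega_k\cap\{|\xi_j|<t_\varepsilon\}. \tag{3.8}$$

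The last inequality follows from (3.5) if $C_0$ is large and $\varepsilon_0$ is small.

*Step 3: the weights are small on average.* On $\{|\xi_j|<t_\varepsilon\}$, the variable $v_j^k$ equals an odd function $V$ of the other coordinates of $g$. Thus $\mathbb EV=0$. Its gradient obeys (3.8) except with probability $\mathbb P(\Omega_k^c)/(1-\varepsilon)$, and has norm at most $\ln^3n$ almost everywhere. By (G3),

$$(\mathbb E|V|^r)^{1/r}\le\frac\pi{40}+o(1)\le\frac1{4e}.$$

Hence $\mathbb P(|V|>\frac14)\le e^{-r}\le\varepsilon$. This bound is trivial for $k=-1$.

If $|v_j^k|\le\frac14$ and $|\xi_j|\le t_\varepsilon-\frac1{4t_\varepsilon}$, then $e^{-2u_j^k}\le\varepsilon$. By Lemma 2.1, $\mathbb Ee^{-2u_j^k}\le\varepsilon+2\varepsilon+\varepsilon=4\varepsilon$.

*Step 4: closing the induction.* Since $Lp^{1/4}\le C\varepsilon^{1/20}\ln^{3/2}(1/\varepsilon)$, we can choose $\varepsilon_0$ so that $550Lp^{1/4}\le\delta/2$. Apply Theorem 2.1 to $u^k$. The weights equal one on $U_k$, so $\mathbb P(E_k^c)\le2e^{-\ln^2n}$. This completes the induction.

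Finally, the entrywise minimum of $u^k$ and $u^{k'}$ satisfies the hypotheses of Theorem 2.1 with the same $L$ and $p$, and its zero set is $U_k\cup U_{k'}$. A union bound over the pairs finishes the proof. □

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $n$ be large. With probability at least $1-e^{-\frac12\ln^2n}$, there is a solution $w^*$ of (2.1) such that Algorithm 3.1 satisfies*

$$\|w^k-w^*\|_M\le q^k\Big(\|w^0-w^*\|_M+\frac{Cc_0}{\sqrt n}\Big)\qquad\text{for all }k\ge0. \tag{3.9}$$

*If $c_0=0$, then $\|w^{k+1}-w^*\|_M\le q\|w^k-w^*\|_M$ for all $k\ge0$. The constants $q<1$ and $C$ depend only on $\delta,\beta,\tau,\gamma,\rho$.*

*Proof.* Work on the event of Lemma 3.2 intersected with $\{\|g\|\le2\sqrt n\}$. The second event fails with probability exponentially small in $n$.

Let $\mathcal B_k$ be the closed $M$-ball of radius $c\mu$ about $\tilde w^k$. The vector $y=y(w)$ in (3.1) is a $C$-Lipschitz function of $w$. For small $c$, therefore,

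$$|y_j(w)|\le\frac{3\mu}{4\beta}\qquad(w\in\mathcal B_k,\ j\notin U_k). \tag{3.10}$$

By (3.3) and Lemmas 3.1 and 3.2,

$$\|T_b(w)-T_b(w')\|_M\le q\|w-w'\|_M\qquad(w\in\mathcal B_k,\ w'\in\mathcal B_{k'},\ 0\le k,k'\le k_*). \tag{3.11}$$

Applying (3.11) to consecutive iterates gives

$$\|\tilde w^{k_*+1}-\tilde w^{k_*}\|_M\le q^{k_*}\|\tilde w^1\|_M\le Cq^{k_*}(\kappa+\sigma)\sqrt n=o(\mu).$$

So $T_b$ is a contraction of $\mathcal B_{k_*}$ into itself. It has a fixed point $w^*\in\mathcal B_{k_*}$, and $\|\tilde w^k-\tilde w^{k_*}\|_M=o(\mu)$ uniformly for $k\ge k_*$.

The actual iterates satisfy $\|w^{k+1}-T_b(w^k)\|_M\le Cc_02^{-k}/\sqrt n$. Since $T_b$ is nonexpansive, $\|w^k-\tilde w^k\|_M\le Cc_0/\sqrt n=o(\mu)$ for all $k$. Hence $w^k\in\mathcal B_{\min\{k,k_*\}}$, and (3.11) gives

$$\|w^{k+1}-w^*\|_M\le q\|w^k-w^*\|_M+Cc_02^{-k}/\sqrt n.$$

Both assertions follow, because $q\ge\frac34$. □

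The same event yields a global error bound of the kind sought in [1].

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold, and let $n$ be large. With probability at least $1-e^{-\frac12\ln^2n}$, problem (1.1) has a unique minimizer $x^*$, and*

$$\|x-x^*\|^2\le\frac{20}\delta\max\Big\{1,\frac{\|x-x^*\|_\infty}\mu\Big\}\big(f(x)-f(x^*)\big)\qquad\text{for all }x\in\mathbb R^n. \tag{3.12}$$

*Moreover, $x^*$ has at most $5\varepsilon n$ nonzero entries, and*

$$\|x^*-\bar x\|\le\frac{13}\delta\,\mu\sqrt{\varepsilon n}. \tag{3.13}$$

*Proof.* Work on the event in the preceding proof, and let $U=U_{k_*}$. By (3.10), $x_j^*=0$ and $|\lambda_j^*|\le\frac34\mu$ for $j\notin U$. With $h=x-x^*$, identity (2.2) gives

$$f(x)-f(x^*)\ge\tfrac12\|Ah\|^2+\tfrac\mu4\|h_{U^c}\|_1.$$

Since $U$ is regular and $\|A\|=1$, we have $\|h_U\|^2\le\frac4\delta(\|Ah\|^2+\|h_{U^c}\|^2)$. Thus

$$\|h\|^2\le\tfrac4\delta\|Ah\|^2+\tfrac5\delta\|h\|_\infty\|h_{U^c}\|_1.$$

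This proves (3.12), and hence uniqueness.

The norm of the vector $(e^{-u_j^{k_*}})_j$ is a $(\ln n)^3$-Lipschitz function of $g$. It has mean at most $2\sqrt{\varepsilon n}$ and is at least $\sqrt{|U|}$. If $\sigma>0$, the norm of $\operatorname{shrink}_\mu(\sigma A^\top\zeta)$ is $\sigma$-Lipschitz, with second moment at most $n\sigma^2e^{-\mu^2/(2\sigma^2)}\le\varepsilon n\mu^2$. By (G2), outside an event of probability $e^{-\ln^2n}$,

$$|U|\le5\varepsilon n,\qquad \|\sigma(A^\top\zeta)_U\|\le\mu\sqrt{|U|}+2\mu\sqrt{\varepsilon n}.$$

Both $x^*$ and $\bar x$ are supported on $U$, and (2.1) gives $Q_{UU}(x^*-\bar x)_U=\lambda_U^*+\sigma(A^\top\zeta)_U$. By regularity,

$$\|x^*-\bar x\|\le\tfrac2\delta(2\sqrt5+2)\mu\sqrt{\varepsilon n},$$

which proves (3.13). □

**Remark 3.1.** The maximum in (3.12) cannot be replaced by a constant, since $f$ grows only linearly along the null space of $A$.

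**Remark 3.2.** If $\varepsilon n$ is an integer, the signal has exactly $\varepsilon n$ nonzero entries with probability at least $1/(n+1)$. Both theorems therefore hold for a uniformly random support of this size, as used in [1], with the failure probability multiplied by $n+1$.

## 4. Examples of sensing matrices

### 4.1. Union of two bases

Let $m=4^r$, let $H$ be the orthogonal Walsh–Hadamard matrix of order $m$, and let $A=2^{-1/2}[\,I\ \ H\,]$. Assumption 3.1 holds with $\delta=\nu=\frac12$.

For an $r$-dimensional subspace $V\subset\mathbb F_2^{2r}$ we have $H\mathbf 1_V=\mathbf 1_{V^\perp}$. So $A$ has a null vector with only $2\sqrt m$ nonzero entries, and it has no restricted isometry property of that order. Nevertheless, Theorems 3.1 and 3.2 apply to random signals with about $\varepsilon n$ nonzero entries.

### 4.2. Subsampled transforms

Take an orthogonal $n\times n$ matrix with entries $O(n^{-1/2})$, such as the Hadamard, discrete cosine or real Fourier matrix. Keep each row independently with a fixed probability $\alpha\in(0,1)$. By Hoeffding's inequality, all entries of $A^\top A-\alpha I$ are $O(\sqrt{\ln n/n})$ with probability tending to one. Assumption 3.1 then holds for any $\delta<\min\{\alpha,1-\alpha\}$ and $\nu<\frac12$.

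The same entrywise estimate holds for the orthonormalized Gaussian matrices with $m=\alpha n$, by concentration of the beta distribution and polarization.

### 4.3. Computational cost

Each step of Algorithm 3.1 uses one product with $A$, one with $A^\top$, and $O(n)$ further operations. Suppose these products cost $O(n\ln n)$, as they do for the fast transforms above, and take $c_0=0$. Under the hypotheses of Theorem 3.1, the distance to the exact solution is then reduced by a factor $10^{-d}$ in $O(d\,n\ln n)$ arithmetic operations, with high probability, simultaneously for all $d\ge1$.

## 5. Discussion

The results have three main restrictions.

Firstly, we need $\mu\ge\varepsilon^{1/5}$, where the nonzero signal entries have unit variance. Any fixed $\mu>0$ is allowed once the density and noise are small enough, but the limit $\mu\to0$ at fixed density is not covered. The reason is that the Lipschitz constant of the weights grows like $1/\mu$.

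Secondly, the constants are not optimized. The density $\varepsilon_0$ is small and the required dimension is large. The theorems concern the proportional scaling of the experiments in [1], not their particular parameter values, and we report no numerical tests.

Thirdly, the rate is proved for the zero starting point and for tight frames. Tightness is used in Step 2 of Lemma 3.2.

Theorem 2.1 makes no reference to ADMM, so it may be useful for other iterations whose active coordinates depend on random data. An analogue for random subspaces would be a natural step towards the nuclear norm model raised in [1].

## 6. Conclusions

We have proved a random paving theorem for dependent Lipschitz weights, and used it to keep the nearly active columns of proximal ADMM well conditioned along its trajectory from zero. For incoherent tight frames, Bernoulli–Gaussian signals of small fixed density, and Gaussian noise and regularization satisfying (3.5), the method converges with high probability at a linear rate independent of the dimension. Under the same assumptions, BPDN has a global error bound and a recovery estimate with dimension-free constants.
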